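\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\t}{\top}

\begin{document}

\title{A note on switching regret for continuous-time linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the continuous-time adversarial linear bandit with $k$ arms in dimension $d$, exponential weights has regret at most $\sqrt{2Td\ln k}$ against the best fixed arm. We give one learner that keeps this bound up to a factor $1+\eps$ and also competes with every comparator that switches arms, without knowing the number of switches. A lower bound in high dimension shows that the resulting trade-off is optimal up to constants. In that regime, not knowing the number of switches costs a factor of order exactly $(\ln T)^{1/4}$. Both results have discrete-time versions.
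\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A bandit learner sees only the reward of its own action, and it is usually judged against the best single action. When the rewards drift, a sequence of actions is a stronger benchmark. The difficulty is that the right amount of exploration depends on how often this sequence changes, which the learner does not know.

Ying \cite{ying} proved the bound $\sqrt{2Td\ln k}$ against a fixed arm for a continuous-time linear bandit whose rewards are chosen in advance. This note strengthens that theorem by enlarging the class of comparators. Let $R_S$ be the worst-case regret against comparators with at most $S$ constant pieces, and let $D=d\ln(kT)$. We prove the following.
\begin{itemize}
\item For any $\eps,B>0$, a single learner has $R_1\le(1+\eps)\sqrt{2Td\ln k}+B$ and, for all $S$,
\[
R_S\le C_\eps\Big(\sqrt{SDT}+B+\min\{S,\ln T\}\frac{DT}{B}\Big).
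\]
\item When $d$ is a small power of $T$ and $k$ is large, this trade-off is optimal up to constants.
\item In the same regime, the best bound that holds for all $S$ with a common factor has order $(\ln T)^{1/4}\sqrt{STd\ln k}$. A learner that knows $S$ needs no such factor.
\end{itemize}
The upper bound uses the log-sum-exp potential as a credit that pays for further exploration. The lower bound hides rewarding directions among harmless Gaussian ones, at $\ln T$ time scales.

{\bf Related work.} For a fixed comparator, the discrete-time rate $\sqrt{Td\ln k}$ is due to \cite{bck}, and the logarithm is refined in \cite{ito}. For known $S$, switching regret is controlled by fixed share \cite{hw,acfs}. For unknown $S$ and an adaptive adversary, Marinov and Zimmert \cite{mz} show that a term linear in $S$ is unavoidable. Our bounds say that against an oblivious adversary such a term is still present, but stops growing at $S\approx\ln T$.

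For linear bandits on $\ell_p$ balls and unknown $S$, Luo et al.\ \cite{luo} obtain $\tilde O(S\sqrt{dT})$ or $\tilde O(\sqrt{dST}+T^{3/4})$. The rate $\sqrt{ST}$ has been reached up to logarithmic factors for piecewise stationary rewards \cite{ago,wl}, for unconstrained linear bandits \cite{rumi}, and, closest to this note, for oblivious multi-armed bandits by Zhang \cite{zhang}. Here the arm set is any finite set, and the logarithmic factors are determined. The idea of financing exploration by negative static regret is taken from Qian and Wei \cite{qw}; see also \cite{zhang}. Random probing at many scales comes from \cite{ago,wl}.

{\bf Contents.} Section \ref{sec:problem} states the problems. Section \ref{sec:ew} collects estimates for exponential weights. Section \ref{sec:scout} builds the exploration routine. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds.

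\section{Adversarial linear bandit}\label{sec:problem}

Let $k,T\ge2$, and let $\A\subset\R^d$ have at most $k$ arms. We work in the span of $\A$. For a distribution $p$ on $\A$, put $\bar a(p)=\sum_a p_a a$ and $Q(p)=\sum_a p_a aa^\t$. Rewards satisfy $|a^\t r|\le1$, which covers the normalization $\|a\|_1\le1$, $r\in[0,1]^d$ of \cite{ying}. The letters $c,C$ denote positive absolute constants.

{\bf Discrete-time problem.} The adversary fixes $r_1,\dots,r_T$. In round $t$,
\begin{itemize}
\item the learner picks $a_t\in\A$ and earns $a_t^\t r_t$;
\item it observes $y_t=a_t^\t r_t+\xi_t$.
\end{itemize}
Here $\xi_t$ is a fresh centered Gaussian whose variance is at most $2$ and depends only on $t$ and $a_t$. Variance zero gives the usual adversarial problem. The regret is
\[
R_S=\sup\,\E\sum_t(u_t-a_t)^\t r_t,
\]
where the supremum is over all instances and all arm sequences $u$ with at most $S$ constant pieces. We write $S(I)$ for the number of pieces of $u$ in an interval $I$.

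{\bf Continuous-time problem.} The adversary fixes $r(t)$ for $0\le t\le T$. At time $t$,
\begin{itemize}
\item the learner picks a distribution $p(t)$ and earns at rate $\bar a(p(t))^\t r(t)$;
\item it observes the cumulative estimate $s(t)$, where
\[
ds(t)=r(t)\,dt+\Sigma(t,p(t))^{1/2}\,dW(t),\qquad \Sigma(t,p)\preceq Q(p)^{-1}.
\]
\end{itemize}
The covariance in \cite{ying} satisfies this inequality. The regret $R_S$ is defined as above with an integral, and the supremum includes $\Sigma$.

{\bf Time slots.} Cut $[0,T]$ into slots of length $h\le2^{-8}$, and let $r_n$ be $h^{-1/2}$ times the integral of $r$ over slot $n$. Then $|a^\t r_n|\le\sqrt h$. If $p$ is held fixed in the slot, then $\hat r_n=h^{-1/2}\Delta s$ is Gaussian with mean $r_n$ and covariance at most $Q(p)^{-1}$.

To play an arm $a$, hold the mixture of $a$ and the uniform distribution with weights $1-h/T$ and $h/T$. Then $a^\t\hat r_n$ has variance at most $1/p_a\le2$. The slots therefore form a discrete-time problem with $T/h$ rounds, whose regret must be multiplied by $\sqrt h$. The mixing adds at most $2h$ to the regret. Switches of $u$ inside slots add at most $2\min\{S-1,T\}\le2\sqrt{(S-1)T}$.

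Until the last paragraph of the proof of Theorem \ref{thm:upper}, $T$ is the number of rounds and $D=C_0d\ln(kT)$, with $C_0$ a large absolute constant.

\section{Exponential weights}\label{sec:ew}

By the Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{ls}, some distribution $\pi$ has $a^\t Q(\pi)^{-1}a\le d$ for all arms. If $p\ge\gamma\pi$ and $Q=Q(p)$, then for all arms $a,b$,
\[
|a^\t Q^{-1}b|\le d/\gamma,\qquad \|a\|_{Q^{-1}}^2\le1/p_a,\qquad \sum_ap_a\|a\|_{Q^{-1}}^2\le d.
\]
For $a_t\sim p$, the estimate $\hat r_t=Q^{-1}a_ty_t$ is unbiased. We have $e^X\le1+X+X^2e^{|X|}$, and $\E[y_t^2e^{|y_t|}\mid a_t]$ is at most an absolute constant $c_1$. Hence
\begin{equation}\label{eq:mgf}
\E e^{x^\t\hat r_t}\le1+x^\t r_t+c_1\|x\|_{Q^{-1}}^2
\quad\text{whenever }\max_a|x^\t Q^{-1}a|\le1 .
\end{equation}
We also use Hoeffding's lemma in the form $\ln\sum_aq_ae^{x_a}\le\sum_aq_ax_a+\frac12\max_ax_a^2$.

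{\bf Static learner.} This is the algorithm of \cite{ying}, frozen within slots and with a little exploration. Let $m=1$ in discrete time and $m=\sqrt h$ for slots. Put $\beta=\sqrt{2\ln k/(dT)}$ and $\gamma=\beta d/\sqrt m$. The learner uses $p_t=(1-\gamma)q_t+\gamma\pi$, where $q_{t,a}\propto\exp(\beta a^\t\hat s)$ and $\hat s$ is the sum of its past estimates. In a slot it holds $p_t$ and uses the Gaussian estimate. If $\gamma>\min\{1/2,2\sqrt m\}$, it plays a fixed arm instead.

\begin{lemma}\label{lem:static}
Let the static learner act on a predictable set of rounds, up to a stopping time. Its expected regret on those rounds against a fixed arm is at most $R^*$. Here $R^*=(1+Ch^{1/4})\sqrt{2Td\ln k}$ for slots, and $R^*=C\sqrt{Td\ln k}$ in discrete time.
\end{lemma}
\begin{proof}
If $\gamma>\min\{1/2,2\sqrt m\}$, the trivial bound $2mT$ suffices. Otherwise $\E e^{\beta a^\t\hat r_t}\le e^{x_a}$ with $x_a=\beta a^\t r_t+\frac\kappa2\beta^2\|a\|^2_{Q^{-1}}$, where $\kappa=1$ for slots and $\kappa=2c_1$ in discrete time. Note that $|x_a|\le C\beta\sqrt m$. By Jensen's inequality and Hoeffding's lemma, the potential $G=\beta^{-1}\ln\sum_ae^{\beta a^\t\hat s}$ has expected increment at most
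\[
\bar a(q_t)^\t r_t+\frac{\kappa\beta d}{2(1-\gamma)}+C\beta m
\le\bar a(p_t)^\t r_t+\frac{\beta d}2(\kappa+C\sqrt m).
\]
It starts at no more than $\beta^{-1}\ln k$ and always dominates $a^\t\hat s$. Optional stopping gives the claim.
\end{proof}

{\bf Trackers.} A tracker tries to beat a reference arm $z_t$ that is announced before each round. It combines fixed share \cite{hw} with a variance bonus as in \cite{acfs,bartlett}. Its experts are the arms and one more expert $*$, which plays $z_t$. Put $g_t(a)=(a-z_t)^\t r_t$, so that $|g_t|\le2$ and $g_t(*)=0$.

A tracker has a parameter $\rho\in[D,T]$, which determines
\[
\beta=12\ln(kT)/\rho,\qquad\gamma=2\beta d\le1/4,\qquad\delta=(kT)^{-5}.
\]
Its initial weights are $w_0(a)=\one\{a=*\}+\delta$, and $q_t$ is proportional to $w_{t-1}$. In round $t$ it is called with a predictable probability $\omega_t$. When called, it draws $a_t$ from the mixture $p_t$ of $q_t$, $z_t$ and $\pi$ with weights $\frac12$, $\frac12-\gamma$ and $\gamma$. Define
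\[
v_t(a)=\|a-z_t\|^2_{Q(p_t)^{-1}},\qquad
x_t(a)=\beta\one\{\text{called}\}(a-z_t)^\t\hat r_t+c_1\beta^2\omega_tv_t(a).
\]
If $\omega_t=0$, the weights do not change. Otherwise,
\[
w_t(a)=w_{t-1}(a)e^{x_t(a)}+\delta\sum_bw_{t-1}(b)e^{x_t(b)}.
\]
The \emph{credit} of the tracker is $Y_t=\beta^{-1}\ln\sum_aw_t(a)$, and $Y(I)$ is its increment over $I$. Its \emph{cost} up to time $\tau$ is $(D/\rho)\sum_{t\le\tau}\omega_t$. Its \emph{gain} is the sum of $g_t(a_t)$ over the rounds in which it is called.

\begin{lemma}\label{lem:tracker}
A tracker has the following properties.
\begin{itemize}
\item[(a)] At any stopping time $\tau$, $\;2\,\E[\mathrm{gain}]\ge\E[Y_\tau-\mathrm{cost}]-1/T$.
\item[(b)] $Y_0\le 1/T$, $Y_t\ge0$ for all $t$, and $Y(I)\ge-\rho$ for all intervals $I$.
\item[(c)] Fix a comparator $u$ and a round. Given the past, with probability at least $1-T^{-6}$, every interval $I$ that starts at this round satisfies
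\[
\sum_{t\in I}\omega_tg_t(u_t)\le Y(I)+\rho S(I).
\]
\end{itemize}
\end{lemma}
\begin{proof}
We have $v_t(a)\le2/\beta$ and $\sum_aq_t(a)v_t(a)\le4d+8$. By \eqref{eq:mgf}, Jensen's inequality and Hoeffding's lemma, the conditional mean of $Y_t-Y_{t-1}$ is at most
\[
\omega_t\sum_aq_t(a)g_t(a)+C\omega_t\beta d+(k+1)\delta/\beta .
\]
The gain in round $t$ has conditional mean at least $\omega_t(\frac12\sum_aq_t(a)g_t(a)-2\gamma)$. Also $Y_0+T(k+1)\delta/\beta\le1/T$. This proves (a) when $C_0$ is large.

Every expert always holds at least a fraction $\delta/2$ of the total weight. Applying this at the start of each piece of $u$ gives
\begin{equation}\label{eq:share}
\beta Y(I)\ge\sum_{t\in I}x_t(u_t)-6S(I)\ln(kT).
\end{equation}
Since $x_t(*)=0$ and $w_t(*)\ge1$, part (b) follows. By \eqref{eq:mgf}, the process $\exp\sum_t(\beta\omega_tg_t(u_t)-x_t(u_t))$ is a supermartingale. It exceeds $T^6$ at some time with probability at most $T^{-6}$. With \eqref{eq:share}, this proves (c).
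\end{proof}

A \emph{plain tracker} has no reference. It uses $z_t=0$, no expert $*$, initial weights $1/|\A|$, and $p_t=(1-\gamma)q_t+\gamma\pi$, with $\omega_t\in\{0,1\}$. The proof of (a) then loses no factor $2$. Taking expectations in \eqref{eq:share} gives, at any stopping time,
\begin{equation}\label{eq:plain}
\E\sum_{t\le\tau}\omega_t(u_t-a_t)^\t r_t\le\rho\,\E S([1,\tau])+DT/\rho+1 .
\end{equation}
In particular, a learner that knows $S$ can achieve $R_S\le C\sqrt{SDT}$.

\section{Exploring around a reference}\label{sec:scout}

{\bf Problem.} A deterministic sequence $(r_t,z_t)$ of at most $T$ rounds is given, and $z_t$ is revealed online. We build a \emph{scout} with a budget $B\in[D,T]$. It should lose only $O(B)$ relative to the reference. If some comparator is much better than the reference, it should earn a large multiple of $B$ and raise an alarm.

{\bf Algorithm.} Put $J=\lceil\log_2T\rceil+1$ and $\eta=\max\{B/T,\,JD/B\}$. For each level $j\ge2$, let
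\[
\eta_j=2^{8j}\eta,\quad\rho_j=D/\eta_j,\quad\ell_j=\lfloor\rho_j/\eta_j\rfloor,\quad b_j=4^{-j}B,\quad M_j=2^{-j}\eta_jT .
\]
The choice of $\eta$ gives
\begin{equation}\label{eq:scales}
\rho_j\le2^{-8j}B/J,\qquad B\le2^{-8j}\eta_jT,\qquad\ell_j\le T.
\end{equation}
If $\rho_j\ge D$, then $\ell_j\ge\rho_j/(2\eta_j)$, and we cut time into consecutive \emph{$j$-blocks} of length $\ell_j$. There are at most $4\eta_jT/\rho_j$ of them. The scout keeps the following trackers, at most $T$ in all.
\begin{itemize}
\item The \emph{base tracker} has parameter $DT/B$ and is always awake.
\item If $\rho_j\ge D$, there is a \emph{block tracker} of level $j$ with parameter $\rho_j$. It has a wealth $Z$, initially $b_j$. At the start of each $j$-block, it selects the block with probability $Z/(Z+M_j)$. After a selected block $I$, it replaces $Z$ by $\max\{b_j,\,Z+Y(I)-\rho_j\}$. Among the levels whose current block is selected, only the largest is awake.
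\item If $2^{-j}\rho_j\ge D$, there is a \emph{burst tracker} of level $j$ with parameter $2^{-j}\rho_j$. It marks each dyadic interval of length at most $T$ independently, with probability $\mu_j=2^{-j}B/(J\eta_jT)$. It is awake on the marked intervals. It is also awake for the $\ell_j$ rounds after each increase of $\lfloor\bar Y/(2\rho_j)\rfloor$, where $\bar Y$ is the running maximum of its credit.
\end{itemize}
In each round the scout draws a label: ``base'' with probability $1/4$, ``block'' with probability $1/4$, and ``burst $j$'' with probability $2^{-j}$. It calls the awake tracker with that label, and plays $z_t$ if there is none. The alarm rings when the total credit of the trackers reaches $KB$, where $K\ge1$ is a parameter. Let $\tau$ be the round of the alarm, or the last round if there is no alarm.

The block trackers collect gains that are spread over many blocks. The burst trackers collect gains that are concentrated in a few.

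{\bf Regret bound.}
\begin{lemma}\label{lem:scout}
There is an absolute constant $C_1$, independent of $K$, such that
\begin{equation}\label{eq:profit}
\E\sum_{t\le\tau}g_t(a_t)\ge\tfrac14KB\,\PP(\mathrm{alarm})-C_1B .
\end{equation}
For a comparator $u$, put $\Gamma=\E\sum_{t\le\tau}g_t(u_t)$ and $S_\tau=S([1,\tau])$. Then, for every $\lambda>0$,
\begin{align}
\Gamma&\le C_K\Big(B+\frac{DT}B\,\E S_\tau\Big),\label{eq:few}\\
\Gamma&\le C_K\Big(\lambda\,\E\tau+\frac D\lambda\,\E S_\tau+\eta T+\eta^{1/10}\lambda^{9/10}T\Big).\label{eq:many}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: costs.} The base tracker costs at most $B/4$.

A burst tracker costs $\eta_j$ per awake round. Its marked intervals cost at most $\eta_jJ\mu_jT=2^{-j}B$ in expectation. Its other awake rounds cost at most $\bar Y_\tau/2\le(Y_\tau+\rho_j)/2$.

A block tracker costs at most $\rho_j/4$ per selected block. Let $F_j$ be the total amount added to its wealth by the floor $b_j$. The wealth never falls below its initial value, so $\rho_j$ times the number of completed selected blocks is at most $Y_\tau+\rho_j+F_j$. Its cost is therefore at most $(Y_\tau+2\rho_j+F_j)/4$. The floor adds at most $2\rho_j$ at a time, and only after a selected block that began with $Z\le2b_j$. Hence
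\[
\E F_j\le\frac{4\eta_jT}{\rho_j}\cdot\frac{2b_j}{M_j}\cdot2\rho_j=16\cdot2^{-j}B .
\]
In expectation, the total cost is thus at most half the total credit plus $CB$. Summing Lemma \ref{lem:tracker}(a) over the trackers proves \eqref{eq:profit}.

\emph{Step 2: reduction to one level.} From here on, constants may depend on $K$. Let $\mathcal G$ be the event that Lemma \ref{lem:tracker}(c) holds for $u$ for all trackers and all intervals. Its complement has probability at most $T^{-4}$, so it contributes at most $1$ to the mean of any quantity bounded by $2T$. Up to round $\tau-1$, the credits are nonnegative and their sum is below $KB$. The base tracker then gives \eqref{eq:few}.

We shall show that for every $j\ge2$,
\begin{equation}\label{eq:level}
\Gamma\le C(\eta_j\E\tau+\rho_j\E S_\tau+jM_j).
\end{equation}
To deduce \eqref{eq:many}, take the least $j\ge2$ with $\eta_j\ge\lambda$. If $j=2$, then $\eta_j\le C\eta$. Otherwise $\eta_j\le256\lambda$ and $j2^{-j}\le C(\eta/\lambda)^{1/10}$.

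If $\rho_j<D$, then $\eta_j>1$ and \eqref{eq:level} is trivial. So assume $\rho_j\ge D$, and write $\rho,\ell,b,M$ for the quantities of level $j$. Define the deterministic additive function
\[
f(I)=\sum_{t\in I}\big(g_t(u_t)-4\rho\one\{u_t\ne u_{t-1}\}\big),\qquad u_0=u_1 .
\]
Let $\mathcal I$ be the set of $j$-blocks completed before round $\tau$. For any $j$-block $I$, put $I'=I\cap[1,\tau-1]$. Then
\begin{equation}\label{eq:split}
\sum_{t\le\tau}g_t(u_t)\le\sum_{I\in\mathcal I}\min\{f(I),b\}+\sum_I(f(I')-b)^++b+4\rho S_\tau+2 .
\end{equation}
It remains to bound the two sums.

\emph{Step 3: spread gains.} For the analysis, let the trackers continue after the alarm. Write $Y^i$ for the credit of the block tracker of level $i$. For a $j$-block $I$, put
\[
\varphi(I)=\sum_{i>j}\big(Y^i(I)+\rho_iS(I)\big)\ge0,\qquad
X_I=\big(\tfrac14\min\{f(I),b\}-\varphi(I)\big)^+\in[0,b].
\]
Suppose that level $j$ selects $I$. In each round of $I$, exactly one block tracker is then awake, and its level is at least $j$. Sum Lemma \ref{lem:tracker}(c) over these levels and use Lemma \ref{lem:tracker}(b). This gives
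\[
Y^j(I)-\rho\ge X_I\one_{\mathcal G_I}-2\rho,
\]
where the event $\mathcal G_I$ has conditional probability at least $1-T^{-5}$.

Let $\Psi(Z)=Z+M\ln(Z/b)$, so that the selection probability is $1/\Psi'(Z)$. On $[Z/2,2Z]$, the derivative of $\Psi$ is within a factor $2$ of $\Psi'(Z)$. Since $Z\ge b\ge4\rho$, the change of $\Psi$ over $I$ is at least
\[
\Delta_I=\one\{I\text{ selected}\}\,\Psi'(Z)\big(\tfrac12X_I\one_{\mathcal G_I}-4\rho\big).
\]
The block trackers above level $j$ are unaffected by the choices of level $j$. So, given the past, $X_I$ is independent of whether $I$ is selected, and
\[
\E[\Delta_I\mid\text{past}]\ge\tfrac12\E[X_I\mid\text{past}]-5\rho .
\]
Sum this over the blocks that begin by round $\tau$, which is a predictable condition. There are at most $\tau/\ell+1$ of them, and the last has $\Delta_I\le b+M$. The others sum to at most $\Psi(Z_*)$, where $Z_*\le b+KB+F_j$ is the wealth at the start of the last one. Jensen's inequality gives $\E\Psi(Z_*)\le C(B+jM)$. As $B\le M$, we obtain
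\[
\E\sum_{I\in\mathcal I}X_I\le C(\eta_j\E\tau+jM).
\]
Moreover, $\sum_{I\in\mathcal I}\varphi(I)\le KB+\rho(|\mathcal I|+S_\tau)$ and $\min\{f(I),b\}\le4X_I+4\varphi(I)$. So the mean of the first sum in \eqref{eq:split} is bounded as in \eqref{eq:level}.

\emph{Step 4: concentrated gains.} If level $j$ has no burst tracker, then $f(I')\le2\ell\le2^{j+1}\rho\le b$, and the second sum vanishes. Suppose that it has one.

Cut each block from the left into \emph{runs}, ending a run as soon as its $f$-value reaches $b/4$. Each run has value at most $b/4+2\le b/2$. If $I'$ contains $n$ complete runs, then $(f(I')-b)^+\le(n-1)^+b/2$. The second sum is therefore at most $bN/2$, where $N$ counts the runs that end before $\tau$ and are not first in their block.

Call a dyadic interval \emph{heavy} if its value exceeds $\theta=2^{j+2}\rho$. Single rounds are not heavy. Write a run as a union of at most $2J$ dyadic intervals, and halve heavy intervals until none remain. If this takes $n$ halvings, then $b/4\le(2J+n)\theta$. By \eqref{eq:scales}, $b/\theta\ge2^{5j-2}J\ge16J$. So each run contains at least $b/(8\theta)$ heavy intervals. Call the run a \emph{hit} if one of them is marked. Different runs are hits independently, each with probability at least $p=1-e^{-\mu_jb/(8\theta)}$, and
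\[
\frac1p\le1+\frac{8\theta}{\mu_jb}\le1+C2^{-4j}\frac{\eta_jT}B .
\]

On $\mathcal G$, if the burst tracker is awake throughout an interval $H$, then Lemma \ref{lem:tracker}(b,c) shows that $\bar Y$ grows by at least $2^{-j}(f(H)-2\rho)$ during $H$. For a marked heavy interval this is at least $2\rho$, so the tracker stays awake to the end of the block. During the next run, $\bar Y$ then grows by at least $2^{-j}b/8$.

Since $\bar Y_{\tau-1}<KB$, fewer than $n_*=\lceil2^{j+3}KB/b\rceil$ of the $N$ counted runs follow a hit. On $\mathcal G$, the number $N$ is thus at most the waiting time for $n_*$ successes in independent trials of probability at least $p$. Hence
\[
b\,\E[N\one_{\mathcal G}]\le\frac{bn_*}p\le C\big(2^jB+2^{-3j}\eta_jT\big)\le CM .
\]
This proves \eqref{eq:level}.
\end{proof}

\section{Unknown number of switches}\label{sec:upper}

{\bf Algorithm.} Fix $\eps\in(0,1/2]$ and $B>0$, and put $K=8(C_1+6)$. If $B\notin[D,T]$, run the static learner. Otherwise proceed in epochs $i=0,1,\dots$ with budgets $B_i=2^iB$.

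Epoch $i$ has a fresh scout with budget $B_i$ and ends at its alarm. Each round goes to the scout with probability $\eps$, and to an \emph{incumbent} otherwise. The incumbent learns only from its own rounds. The reference $z_t$ is drawn from the incumbent's current distribution before the round is assigned.
\begin{itemize}
\item Epoch $i$ is \emph{early} if $i=0$ or $B_i<\sqrt{DT}$. All early epochs share one static learner as their incumbent.
\item The other epochs are \emph{late}. Each has a fresh plain tracker with $\rho=DT/B_i$ as its incumbent. If $B_i>T$, the learner instead plays one fixed arm $z_t$ to the end, with no scout.
\end{itemize}

{\bf Regret bound.}
\begin{theorem}\label{thm:upper}
Let $D=d\ln(kT)$. For every arm set and all $\eps,B>0$, there is a continuous-time learner such that
\[
R_1\le(1+\eps)\sqrt{2Td\ln k}+B
\]
and, simultaneously for all $S\ge1$,
\[
R_S\le C_\eps\Big(\sqrt{SDT}+B+\min\{S,\ln T\}\frac{DT}B\Big).
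\]
The constant $C_\eps$ depends only on $\eps$. The same holds in discrete time, with an absolute constant in place of $1+\eps$.
\end{theorem}
\begin{proof}
We first work with rounds and the enlarged $D$. If $B\notin[D,T]$, the first bound is Lemma \ref{lem:static} and the second follows from $R_S\le2T$. So assume $B\in[D,T]$ and fix $u$.

Let $P_i$ be the probability that epoch $i$ is reached, where an alarm in the last round opens an empty epoch. Let $s_i$ count the switches of $u$ inside epoch $i$, so that $\sum_is_i\le S-1$. Put
\[
G_i=\E\sum_{t\in\text{epoch }i}(u_t-z_t)^\t r_t .
\]
The current epoch and $z_t$ are determined before a round is assigned. Hence the scout's rounds contribute $\eps G_i$ and the incumbent's rounds contribute $(1-\eps)G_i$.

At the start of an epoch, condition on the past, on all future assignments, and on the incumbent's randomness as if it ran to time $T$. This randomness includes its noise and the samples $z_t$. The scout then faces a deterministic sequence, so Lemma \ref{lem:scout} applies. The regret is $\sum_iG_i$ minus the expected gain of the scouts. By \eqref{eq:profit} and the choice of $K$, it is at most
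\begin{equation}\label{eq:total}
C_1B+G_0+\sum_{i\ge1}(G_i-6B_iP_i).
\end{equation}
In a late epoch $DT/B_i\le B_i$, so \eqref{eq:plain} gives
\begin{equation}\label{eq:late}
G_i-6B_iP_i\le\frac{2DT}{B_i}\,\E s_i .
\end{equation}
This also holds trivially when $B_i>T$.

If $S=1$, the late terms in \eqref{eq:total} are nonpositive. Applying Lemma \ref{lem:static} at the end of the early epochs gives
\[
R_1\le R^*/(1-\eps)+C_1B .
\]

For general $S$, put $H=\sqrt{SDT}$. We may assume $H\le T$. The epochs with $i\ge1$ and $B_i\ge H$ are late, and by \eqref{eq:late} they contribute at most $2H$. Let $\sum'$ run over the remaining epochs. There are at most $2+H/B$ of them, and $\sum'B_i\le B+2H$. By \eqref{eq:few},
\[
\eps\sum\nolimits'G_i\le C(B+H+SDT/B).
\]
Next apply \eqref{eq:many} with $\lambda=H/T$. Its first two terms sum to at most
\[
H+\frac{DT}H\Big(S+2+\frac HB\Big)\le4H+\frac{DT}B .
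\]
In epoch $i$ we have $\eta T\le B_i+JDT/B_i$. The last two terms of \eqref{eq:many} are therefore bounded by geometric series. Their sum is at most $C(U+U^{1/10}H^{9/10})\le CU$, where $U=B+H+JDT/B$. Thus $\eps\sum'G_i\le CU$ as well, and
\[
R_S\le C\eps^{-1}\big(H+B+\min\{S,J\}DT/B\big).
\]

Replacing $B$ by $B/C_1$ proves the discrete-time statement. In continuous time, use $T/h$ slots with $h$ a small multiple of $\eps^4$, and the budget $B/(C_1\sqrt h)$. Multiply both bounds by $\sqrt h$ and add the errors from Section \ref{sec:problem}. Since $\ln(T/h)\le C_\eps\ln T$, the theorem follows after decreasing $\eps$ by a constant factor.
\end{proof}

\begin{remark}
If $k\ge T$, the choice $B=\eps\sqrt{2Td\ln k}$ gives $R_1\le(1+2\eps)\sqrt{2Td\ln k}$ and
\[
R_S\le C_\eps\big(\sqrt S+\min\{S,\ln T\}\big)\sqrt{Td\ln k}.
\]
For all $S\ge\ln^2T$, this is the order achieved by a learner that knows $S$.
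\end{remark}

\begin{remark}
Under the normalization of \cite{ying}, one can use the standard centered estimate $\frac12\one+Q^{-1}aa^\t(r-\frac12\one)$, for which $\Sigma\preceq Q^{-1}/4$. Running the learner on $2s$ only replaces $m=\sqrt h$ by $2\sqrt h$, and it halves the leading term. The bound on $R_1$ can then be made smaller than $\sqrt{2Td\ln k}$.
\end{remark}

\section{Lower bound}\label{sec:lower}

In this section $T$ is larger than an absolute constant, $D=d\ln(kT)$, and
\begin{equation}\label{eq:range}
T^{1/20}\le d\le T^{1/10},\qquad T\le k\le\exp(T^{1/100}).
\end{equation}
We treat together the continuous-time problem with $\Sigma=Q^{-1}$ and the discrete-time problem with unit noise. The noise is removed at the end.

{\bf Arm set.} Let $n=\lfloor d/4\rfloor$, $M=\lfloor\sqrt k\rfloor$ and $\chi=4\sqrt{\ln k/n}\le CT^{-1/50}$. Choose \emph{codewords} $v_1,\dots,v_M\in\R^n$ with the following properties.
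\begin{itemize}
\item $0.99\le|v_i|^2\le1.01$, and $|v_i^\t v_{i'}|\le\chi$ for $i\ne i'$.
\item For every polynomial $P$ of degree at most two, the fraction of codewords with $P>0$ is within $Cn/\sqrt M$ of the $N(0,I/n)$ probability that $P>0$.
\end{itemize}
Independent samples from $N(0,I/n)$ have both properties with positive probability. The first follows from Gaussian tail bounds. For the second, the sets $\{P>0\}$ have VC dimension at most $(n+1)^2$, and the expected uniform deviation over a class of VC dimension $m$ is at most $C\sqrt{m/M}$ \cite[Theorem 8.3.23]{ver}.

Put $L=\lfloor\frac1{100}\log_2T\rfloor$ and $\alpha_j=2^{-j}T^{-1/10}$ for $0\le j\le L$. The arms are $0$ and the vectors $(\alpha_jv_i,e_j)\in\R^n\times\R^{L+1}$. Write $x$ and $\theta$ for the $\R^n$ components of an arm and of the reward vector. The \emph{energy} $\nu(I)$ is the sum of $|x|^2$ over the arms played in $I$. In continuous time, it is the integral of the $p(t)$-average of $|x|^2$.

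{\bf Hiding a codeword.} The next lemma is a soft-covering argument in the style of \cite{hv}, made uniform over adaptive learners. Hardness of detection plays a similar role in \cite{mz}.

\begin{lemma}\label{lem:hide}
Suppose the rewards are fixed, except that $\alpha v$ is added to $\theta$ on an interval $I$. Suppose the learner always has $\alpha^2\nu(I)\le n\ln k/48$. Then the laws of the observations for $v\sim N(0,I/n)$ and for a uniformly random codeword $v$ are within $T^{-1/50}$ in total variation. In the second case, no estimator finds $v$ with probability above $T^{-1/50}$.
\end{lemma}
\begin{proof}
Put $\vartheta=\sqrt n\,v$ and $\Lambda=\ln k/48$, and let $\E_0$ refer to $\vartheta=0$. By Girsanov's theorem, or directly in discrete time, the likelihood ratio is
\[
\LL(\vartheta)=\exp\big(b^\t\vartheta-\tfrac12\vartheta^\t V\vartheta\big).
\]
Here $b$ and $V\succeq0$ are determined by the history, and $\tr V=\alpha^2\nu(I)/n\le\Lambda$. Let $\bar\LL$ and $\bar\LL_2$ be the averages of $\LL$ over $N(0,I)$ and $N(0,2I)$.

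Under the prior $N(0,I)$, the posterior is Gaussian with mean $m=(I+V)^{-1}b$ and covariance $(I+V)^{-1}$. Gaussian integration gives
\[
\frac{\bar\LL_2}{\bar\LL}=\sqrt{\frac{\det(I+V)}{\det(I+2V)}}\,
\exp\Big(\tfrac14b^\t(\tfrac12I+V)^{-1}(I+V)^{-1}b\Big)\ge e^{-\Lambda/2+|m|^2/4}.
\]
The left side has mean one under this prior, so $\E e^{|m|^2/4}\le e^{\Lambda/2}$. The ratio of the posterior density to the prior density satisfies
\[
\LL(\vartheta)/\bar\LL\le\exp\big(\Lambda/2+|m|^2/2+m^\t(\vartheta-m)\big).
\]
Averaging first over the posterior, we get $\E(\LL(\vartheta)/\bar\LL)^{1/3}\le e^{\Lambda/6}\,\E e^{2|m|^2/9}\le e^\Lambda$. With $A=k^{1/8}$, it follows that $\PP(\LL(\vartheta)>A\bar\LL)\le k^{-1/48}$.

Put $\LL_i=\LL(\sqrt n\,v_i)$, $\LL_*=\frac1M\sum_i\LL_i$ and $U=\frac1M\sum_i\min\{\LL_i,A\bar\LL\}$. The superlevel sets of $\LL$ are defined by quadratic polynomials. Integrating over the levels gives
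\[
\bar\LL-U\le\E_{\vartheta\sim N(0,I)}\big[\LL\,\one\{\LL>A\bar\LL\}\big]+CnM^{-1/2}A\bar\LL .
\]
Hence $\E_0(\bar\LL-U)^+\le\zeta$, where $\zeta=k^{-1/48}+Cnk^{-1/8}$. Since $\LL_*\ge U$, the total variation distance $\E_0(\bar\LL-\LL_*)^+$ is at most $\zeta$. An estimator $\hat\imath$ succeeds with probability
\[
\E_0[\LL_{\hat\imath}/M]\le\E_0[A\bar\LL/M+\LL_*-U]\le A/M+\zeta .
\]
By \eqref{eq:range}, this is at most $T^{-1/50}$.
\end{proof}

{\bf Regret bound.}
\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, there is a set of at most $k$ arms in $\R^d$ on which every learner satisfies, for all $1\le S\le\sqrt T$,
\[
R_S\ge c\sqrt{SDT}\qquad\text{and}\qquad R_1R_S\ge c\min\{S,\ln T\}\,DT .
\]
This holds in continuous time. It also holds in discrete time, even without noise and with $\|a\|_1\le1$ and $r_t\in[0,1]^d$.
\end{theorem}
\begin{proof}
\emph{Step 1: the first bound.} Take $S$ intervals of length $\ell=\lfloor T/S\rfloor$, with zero rewards afterwards. On each interval let $r=(\alpha v,0)$, where $v$ is a fresh uniform codeword and $2\alpha^2\alpha_0^2\ell=n\ln k/48$. Lemma \ref{lem:hide} applies, so at each time the learner uses the codeword $v$ with probability at most $T^{-1/50}$. Arms built from other codewords earn at most $\chi\alpha\alpha_0$, while the arm $(\alpha_0v,e_0)$ earns at least $0.99\alpha\alpha_0$. Hence $R_S\ge S\ell\alpha\alpha_0/2\ge c\sqrt{SDT}$.

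\emph{Step 2: a background.} Put $B=\max\{R_1,\sqrt{DT}\}$, which is at most $CR_1$ by Step 1. If $S\le2$ or $B>\sqrt{DT\ln T}$, the second bound follows from the first. Otherwise put
\[
\bar\nu=\frac{240B}T,\qquad\ell_0=\Big\lfloor\frac{n\ln k}{48\bar\nu\alpha_0^2}\Big\rfloor,\qquad\ell_j=4^j\ell_0 .
\]
By \eqref{eq:range}, $\ell_L\le T/2$, $\bar\nu\le\alpha_L^2/400$, and $\alpha_j^2\ell_j=\alpha_0^2\ell_0\ge cDT/B$.

For each $j\le L$, cut time into $j$-blocks of length $\ell_j$, and give each block an independent $N(0,I/n)$ vector. Let $v^{(j)}(t)$ be the vector of the $j$-block containing $t$. Set
\[
\theta(t)=\sum_{j\le L}\alpha_jv^{(j)}(t),\qquad r(t)=\big(\theta(t),-\alpha_0^2/2,\dots,-\alpha_L^2/2\big).
\]
Call the background \emph{good} if all these vectors have norm at most $2$ and have inner product at most $\chi$ in absolute value with every codeword. This has probability $1-o(1)$. Since $2\alpha_0\chi\le\alpha_L/100$, an arm of radius $\alpha_j$ then earns between $-0.51\alpha_j^2$ and $-0.49\alpha_j^2$. This remains true if some terms of $\theta$ are deleted. Comparison with the arm $0$ gives $\E\,\nu([0,T])\le3B$ for every good background.

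Let $t_0$ be uniform on the union of the complete $L$-blocks. The average energies of the blocks containing $t_0$, from the longest to the shortest, form a martingale. By Doob's inequality, for a good background one of them reaches $\bar\nu/4$ with probability at most $24B/(\bar\nu T)=1/10$.

Let $m=\min\{L,\lfloor(S-1)/2\rfloor\}$. For $j<m$, choose a $j$-block $I_j$ that lies in the $(j+1)$-block of $t_0$ and does not contain $t_0$. These intervals are disjoint. We can fix $t_0$ so that the event
\[
\mathcal E=\{\nu(I_j)<\bar\nu\ell_j\text{ for all }j<m\}
\]
has probability at least $0.9-o(1)$.

\emph{Step 3: planting.} Replace the Gaussian vectors of $I_0,\dots,I_{m-1}$, one at a time, by independent uniform codewords. Stop the experiment when the energy in some $I_j$ is about to reach $\bar\nu\ell_j$. This does not change $\PP(\mathcal E)$. Conditionally on the other vectors, Lemma \ref{lem:hide} applies to each replacement. So afterwards $\PP(\mathcal E)\ge0.9-o(1)-mT^{-1/50}$.

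Suppose that the remaining background is good, and let $v$ be the codeword of $I_j$. On $I_j$, the arm $(\alpha_jv,e_j)$ earns at least $0.48\alpha_j^2$. An arm $(\alpha_{j'}v,e_{j'})$ with $j'\ne j$ earns at most $1.01\alpha_j\alpha_{j'}-0.49\alpha_{j'}^2<0.39\alpha_j^2$. Arms built from other codewords earn less than $0$. Let $u$ play $(\alpha_jv,e_j)$ on each $I_j$ and $0$ elsewhere. It has at most $2m+1\le S$ pieces and is optimal at every time, so the regret against it is nonnegative on every path.

On $\mathcal E$, the Cauchy--Schwarz inequality bounds the learner's reward in $I_j$ by $2\alpha_j\sqrt{\bar\nu}\,\ell_j\le0.1\alpha_j^2\ell_j$. Averaging over good backgrounds gives
\[
R_S\ge cm\alpha_0^2\ell_0\ge c\min\{S,\ln T\}\,DT/B .
\]

\emph{Step 4: removing the noise.} The argument used regret bounds only on instances with $|a^\t r_t|\le T^{-1/6}$ and $\|r_t\|_\infty\le T^{-1/20}$. On these instances, we simulate a noiseless learner from Gaussian observations.

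Let the $\xi_t$ be independent and uniform on $[-\frac12,\frac12]$. Let $\phi$ be a smooth function with integral one and compact support in $(-\frac12,\frac12)$. For a small constant $\sigma$, consider the noiseless problem with arms $(a,1)$ and reward vectors $(\sigma\phi(\xi_t)r_t,\xi_t)$. The observation is $\xi_t+\sigma\mu\phi(\xi_t)$, where $\mu=a^\t r_t$. By the inverse function theorem and Taylor's formula, its density on $[-\frac12,\frac12]$ is
\[
1+\sum_{i=1}^{11}(\sigma\mu)^if_i+O(\mu^{12}),
\]
where the $f_i$ are fixed bounded functions with integral zero.

The derivatives of the Gaussian density are linearly independent in $L^1$. So there are bounded functions $H_i$ with $\E H_i(y)=\mu^i+O(\mu^{12})$ for $y\sim N(\mu,1)$. Choose $\sigma$ so small that $1+\sum_i\sigma^iH_i(y)f_i$ is a probability density for every $y$. Sampling from it reproduces the noiseless observation up to total variation $O(T^{-2})$ per round. A noiseless learner with regrets $R_S$ thus gives a learner for unit noise with regrets at most $R_S/\sigma+O(1)$ on our instances. Both inequalities carry over.

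The new arms have $\ell_1$ norm at most $3$, and the new reward vectors have entries in $[-1,1]$. The maps $a\mapsto(a,-a)/6$ and $r\mapsto(\one+r,\one-r)/2$ divide all rewards by $6$ and give the stated normalization, in dimension $2(n+L+2)\le d$.
\end{proof}

\begin{corollary}
On the arm sets of Theorem \ref{thm:lower}, every learner is matched up to an absolute constant, for all $S\le\sqrt T$ at once, by a learner from Theorem \ref{thm:upper}. Moreover,
\[
c(\ln T)^{1/4}\le\inf_{\text{learner}}\ \max_{S\le\sqrt T}\frac{R_S}{\sqrt{STd\ln k}}\le C(\ln T)^{1/4}.
\]
\end{corollary}
\begin{proof}
For the first claim, take $B=R_1$ and use $R_S\ge R_1$. For the upper bound, take $B=(\ln T)^{1/4}\sqrt{DT}$ and use $\min\{S,\ln T\}\le\sqrt{S\ln T}$. For the lower bound, use the product inequality with $S=\lceil\ln T\rceil$.
\end{proof}

\section{Discussions}\label{sec:disc}

The guarantee of \cite{ying} extends to all switching comparators at an arbitrarily small loss in its leading constant. We do not claim a better rate for a fixed comparator. The continuous-time lower bound uses $\Sigma=Q^{-1}$. It is not claimed for the covariance of \cite{ying}, which reveals information about $r$ through the quadratic variation of $s$; the upper bound makes no use of that information.

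The lower bound also needs many arms and a dimension that grows with $T$. For small $d$ or $k$, this note does not decide whether the term $\min\{S,\ln T\}$ is needed, or whether $\ln(kT)$ can be replaced by $\ln k$.

\end{document}
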